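\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Optimal Kernel for Modal Linear Regression:\\
A Proof by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal linear regression (MLR) fits a linear model to a conditional mode by
maximizing a kernel-smoothed objective. The main theorem of Yamasaki and Tanaka
states that, among non-negative kernels, the Biweight kernel gives the smallest
asymptotic mean squared error. We prove this theorem by one integration by parts
and the Cauchy--Schwarz inequality. The proof uses no variational theory, no
perturbation of the optimizer, and no auxiliary extremal problem, and it shows
that the optimizer is unique up to scale. As a separate supplement, we prove the
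limit theorem behind the error criterion under conditions that the Biweight
kernel itself satisfies.
\end{abstract}
\begin{IEEEkeywords}
Modal linear regression, Optimal kernel, Biweight kernel,
Cauchy--Schwarz inequality, Asymptotic normality
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Modal linear regression (MLR)~\cite{lee,kemp,yao} predicts the most likely value
of a response by a linear function of the covariates. Its estimator depends on a
kernel $K$ and a bandwidth. Yamasaki and Tanaka~\cite{yt} showed that, at the best
bandwidth, the asymptotic mean squared error (AMSE) is proportional to
$U^{6/7}V^{4/7}$, where $U=\int u^2K$ and $V=\int(K')^2$. Their main
result~\cite[Theorem~2]{yt} is that the Biweight kernel
\[
B(u)=\tfrac{15}{16}\{(1-u^2)_+\}^2
\]
minimizes this criterion among non-negative kernels. They deduce it from the
general variational theory of Granovsky and M\"uller~\cite{gm}.

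In this paper we obtain it from a single line. Every non-negative kernel satisfies
\[
1-3U\le\int_{-1}^{1}(1-3u^2)K=\int_{-1}^{1}(u^3-u)K'\le c\sqrt V,
\]
where $c^2=\int_{-1}^1(u^3-u)^2\,du$, and $B$ gives equality throughout. Thus no
kernel with the same $U$ as $B$ has a smaller $V$. Since the criterion is scale
invariant, this is the theorem.

Section~\ref{sec:existing} reviews the MLR and the earlier proofs.
Section~\ref{sec:results} states the limit theorem that leads to the criterion
(Theorem~\ref{th:normal}) and the optimality theorem (Theorem~\ref{th:opt}), and
compares the proofs of the latter. Section~\ref{sec:concl} concludes. Complete
proofs are in the Appendices. Appendix~B, which proves the main theorem, is
independent of Theorem~\ref{th:normal} and of Appendix~A.

\section{Existing Researches on MLR and Optimal Kernel}\label{sec:existing}
Let $(X,Y)$ take values in $\R^d\times\R$, let $f(y|x)$ be the conditional density
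of $Y$, and suppose that its mode is $\tilde\theta^\top x$. Given independent
copies $(X_i,Y_i)$ of $(X,Y)$, the MLR estimator $\hat\theta_n$ is a measurable
maximizer, over a parameter set $\Theta$, of
\begin{equation}\label{eq:obj}
O_n(\theta)=\frac1n\sum_{i=1}^nK_h(Y_i-\theta^\top X_i),
\end{equation}
where $K_h(u)=h^{-1}K(u/h)$. Integrals without limits are over $\R$.

\begin{definition}[kernel]\label{def:kernel}
A \emph{kernel} is a locally absolutely continuous function $K$ on $\R$ with
$\int(1+u^2)|K|<\infty$, $\int K=1$, and $K'\in L^2$. We write
$U(K)=\int u^2K$ and $V(K)=\int(K')^2$.
\end{definition}

Absolute continuity only ensures that $K'$ is the derivative in the usual weak
sense; without it, the box function would have $V=0$. All the kernels
in~\cite[Table~I]{yt} are covered.

The minimization of $V$ over non-negative kernels with a given $U$ predates its use
in the MLR. We know of three routes to its solution.

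The first is the variational principle of~\cite{gm}, which treats kernels of
general order under a restriction on their sign changes. The proof outline
in~\cite{yt} invokes three statements from that work.

The second, and the shortest, is a perturbation argument of the kind used by
Gasser, M\"uller, and Mammitzsch~\cite{gmm} and by Terrell~\cite{terrell};
see~\cite{yt2} for radial kernels in several variables. One rescales $K$ so that
$U(K)=U(B)$, sets $D=K-B$, and records that $\int D=\int u^2D=0$ and that $D\ge0$
outside $[-1,1]$. One then expands
\[
V(K)=V(B)+2\int B'D'+\int(D')^2 .
\]
The cross term is integrated by parts, moved from $[-1,1]$ to its complement by
means of the two moment identities, and found to be non-negative there.

The third is the generalized Cram\'er--Rao inequality of Lutwak, Yang, and
Zhang~\cite{lyz}, which contains the result as a special case. The derivation by
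Bercher~\cite[Section~III]{bercher}, with $q=3/2$ and $\alpha=\beta=2$, obtains
$\int K^{3/2}\le\frac32\sqrt{UV}$ by integration by parts and the Cauchy--Schwarz
inequality. It then needs a second extremal theorem, namely that $B$ minimizes
$\int K^{3/2}$ for its value of $U$.

\section{Asymptotic MSE and Optimal Kernel}\label{sec:results}
\subsection{Limit Distribution of MLR Parameter}
With derivatives of $f$ taken in $y$, put
\begin{align*}
A&=\E[f''(\tilde\theta^\top X|X)XX^\top],\\
b&=\E[f'''(\tilde\theta^\top X|X)X],\\
C&=\E[f(\tilde\theta^\top X|X)XX^\top].
\end{align*}
The next theorem is a version of~\cite[Theorem~1]{yt}, which builds
on~\cite{kemp}. We include it so that no step from the estimator to the optimal
kernel rests on a citation of~\cite{yt}.

\begin{theorem}\label{th:normal}
Let $K$ be a kernel such that $\int uK=0$, $K'$ is bounded and Lipschitz, and
$K''\in L^2$. Let $h=h_n\to0$ with $nh^5/\log n\to\infty$, and let $\theta_n^*$
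maximize $\E[O_n(\theta)]$ over $\Theta$. Under the regularity conditions in
Appendix~A,
\begin{gather}
(nh^3)^{1/2}(\hat\theta_n-\theta_n^*)\overset{D}{\to}
\mathcal N(0,VA^{-1}CA^{-1}),\label{eq:clt}\\
\theta_n^*=\tilde\theta-\tfrac12h^2UA^{-1}b+o(h^2).\label{eq:bias}
\end{gather}
\end{theorem}

The theorem applies to $B$, whose second derivative jumps at $\pm1$. The
corresponding theorems in~\cite{yt} and~\cite{yt2} require three and two
derivatives, respectively, and so exclude $B$.

If $nh^7=O(1)$, one may replace $\theta_n^*$ in~\eqref{eq:clt} by
$\tilde\theta-\frac12h^2UA^{-1}b$. The statement printed in~\cite{yt} has the
opposite sign in the bias and omits this restriction on $h$, which cannot simply be
dropped.\footnote{Take $X\equiv1$, a Gaussian $K$, and a density with five bounded
derivatives and $f'''=0\ne f^{(5)}$ at its mode. Then $b=0$, and Step~1 of
Appendix~A, expanded to fourth order, shows that $\theta_n^*-\tilde\theta$ is of
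exact order $h^4$. For $h=n^{-1/12}$ one has $(nh^3)^{1/2}h^4\to\infty$.}
Neither correction affects the choice of kernel.

\subsection{Optimality of Biweight Kernel}
The leading terms of the squared bias and the variance add up to the AMSE
\[
\frac{h^4U^2\|A^{-1}b\|^2}{4}+\frac{V\,\mathrm{tr}(A^{-1}CA^{-1})}{nh^3}.
\]
For $U>0$ and $b\ne0$, its minimum over $h$ is attained at $h\propto n^{-1/7}$ and
equals $n^{-4/7}J(K)$ times a factor independent of $K$, where
\[
J(K)=U(K)^{6/7}V(K)^{4/7}.
\]
The following is~\cite[Theorem~2]{yt}, together with its equality case.

\begin{theorem}[main theorem]\label{th:opt}
Every non-negative kernel $K$ satisfies $J(K)\ge J(B)$. Equality holds if and only
if $K=B_s$ for some $s>0$.
\end{theorem}

The proof is in Appendix~B. It does not assume symmetry, zero mean, unimodality,
compact support, or pointwise decay. The finiteness of $U$ and $V$ is no
restriction: both are positive for any locally absolutely continuous density, so
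$J=\infty$ if either is infinite. The values $U(B)=1/7$ and $V(B)=15/7$ give
$J(B)\approx0.2916$, but the proof does not use them.

\subsection{Comparison with Existing Proofs}
The ingredients of our proof are classical. A quadratic multiplier that has one
sign off the support of the optimizer goes back at least to Hodges and
Lehmann~\cite{hl}, and our polynomial $1-3u^2$ also appears in the cross term of the
perturbation argument. Integration by parts followed by the Cauchy--Schwarz
inequality is the pattern of Weyl's proof of the uncertainty principle~\cite{weyl},
and of~\cite{bercher}.

The simplification comes from testing $K'$ itself against a \emph{fixed} cubic on
a \emph{bounded} interval. Because the test function does not depend on $K$, the
result is linear in $K$. The functional $\int K^{3/2}$ and its extremal problem
therefore never arise, and neither do boundary terms at infinity. The closest
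earlier proof is the perturbation argument, of which ours can be viewed as a dual
form. That argument is already elementary, and our gain over it is in the number of
steps: the function $D$, its two moment identities, the expansion of $V$, and the
transfer of the cross term all disappear.

\section{Conclusion}\label{sec:concl}
The optimality of the Biweight kernel for the MLR (Theorem~\ref{th:opt}) is the
equality case of $1-3U\le c\sqrt V$, an inequality proved in one line. In addition,
the limit theorem behind the AMSE holds for kernels with a Lipschitz derivative
(Theorem~\ref{th:normal}). The optimal AMSE is therefore attained by the Biweight
estimator itself, with no need to smooth its kernel.

\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{th:normal}}
The regularity conditions are those of~\cite{yt}:
\begin{itemize}
\item $\E\|X\|^{5+\xi}<\infty$ for some $\xi>0$.
\item Almost surely, $\tilde\theta^\top X$ is the unique global maximizer of
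$f(\cdot|X)$.
\item $f,f',f'',f'''$ are bounded uniformly in $(x,y)$.
\item $A$ is negative definite.
\item $\Theta$ is compact and $\tilde\theta$ is an interior point.
\end{itemize}
We follow the usual linearization of an M-estimator, as in~\cite{kemp}. Following
an idea of Huber~\cite{huber}, we bound increments of the gradient instead of the
Hessian. Below, $r=(nh^3)^{-1/2}\to0$, $\theta^*=\theta_n^*$, and $\lesssim$ hides
constants independent of $n$, $\theta$, and the data.

\emph{Step 1: the bias.} For $h\ge0$ let
\[
M_h(\theta)=\E\int K(u)f(\theta^\top X+hu|X)\,du,
\]
so that $M_h=\E O_n$ for $h=h_n$. By dominated convergence, $M_h$, $\nabla M_h$,
and $\nabla^2M_h$ are jointly continuous in $(h,\theta)$, and
$\nabla^2M_0(\tilde\theta)=A$. Hence, as $h\to0$ and
$\theta,\theta'\to\tilde\theta$,
\begin{equation}\label{eq:lin}
\nabla M_h(\theta)-\nabla M_h(\theta')=(A+o(1))(\theta-\theta').
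\end{equation}
Since $A$ is definite, $\Pr[t^\top X\ne0]>0$ for every $t\neq0$, so $\tilde\theta$
is the unique maximizer of $M_0$. By compactness, $\theta^*\to\tilde\theta$, and
thus $\nabla M_h(\theta^*)=0$ for large $n$.

At $m=\tilde\theta^\top X$ we have $f'(m|X)=0$. The ratio
$\{f'(m+hu|X)-huf''(m|X)\}/h^2$ is therefore $\lesssim u^2$ in absolute value and
tends to $\frac12u^2f'''(m|X)$. Since $\int uK=0$, dominated convergence gives
$\nabla M_h(\tilde\theta)=\frac12h^2Ub+o(h^2)$. Applying~\eqref{eq:lin} to
$\theta^*$ and $\tilde\theta$ proves~\eqref{eq:bias}.

\emph{Step 2: the gradient at $\theta^*$.} Let $Z=O_n-M_h$ and
$\psi_\theta=-K_h'(Y-\theta^\top X)X$. Then $\nabla Z(\theta)$ is the centered
sample mean of $\psi_\theta$. We have $\E\psi_{\theta^*}=0$ for large $n$, and
\[
h^3\E[\psi_{\theta^*}\psi_{\theta^*}^\top]
=\E\Bigl[XX^\top\!\!\int K'(u)^2f(\theta^{*\top}X+hu|X)\,du\Bigr]
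\]
tends to $VC$. The same substitution gives
$\E\|\psi_{\theta^*}\|^3\lesssim h^{-5}$. Lyapunov's condition holds because
$n(nr)^{-3}h^{-5}=(nh)^{-1/2}\to0$, and so
\begin{equation}\label{eq:score}
r^{-1}\nabla Z(\theta^*)\overset{D}{\to}\mathcal N(0,VC).
\end{equation}

\emph{Step 3: increments of the gradient.} Let $S$ be a closed ball containing
$\Theta$, and write $\delta=\|\theta-\theta^*\|$. We claim that
\begin{equation}\label{eq:incr}
\sup_{\theta\in S}
\frac{\|\nabla Z(\theta)-\nabla Z(\theta^*)\|}{\delta+r}=o_p(1).
\end{equation}
The differences $\Delta_\theta=\psi_\theta-\psi_{\theta^*}$ satisfy
\begin{align}
\|\Delta_\theta-\Delta_{\theta'}\|
 &\lesssim h^{-3}\|X\|^2\|\theta-\theta'\|,\label{eq:b1}\\
\E\|\Delta_\theta\|^2&\lesssim h^{-5}\delta^2,\label{eq:b2}\\
\|\E[\Delta_\theta|X]\|&\lesssim\|X\|^2\delta.\label{eq:b3}
\end{align}
Here~\eqref{eq:b1} holds because $K'$ is Lipschitz. For~\eqref{eq:b2}, use the
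boundedness of $f$, the finiteness of $\E\|X\|^4$, and
\[
\|K_h'(\cdot-s)-K_h'\|_2^2\le s^2\|K_h''\|_2^2=s^2h^{-5}\|K''\|_2^2 .
\]
For~\eqref{eq:b3}, use the boundedness of $f''$ and the identity
$\E[\psi_\theta|X]=X\int K(u)f'(\theta^\top X+hu|X)\,du$, which follows by
differentiating $\E[K_h(Y-\theta^\top X)|X]$ in $\theta$.

Put $T=n^{1/(5+\xi)}$, and let $W(\theta)$ be the centered sample mean of
$\Delta_\theta\mathbf 1_{\|X\|\le T}$. Since
$n\Pr[\|X\|>T]\le\E[\|X\|^{5+\xi}\mathbf 1_{\|X\|>T}]\to0$, with probability
tending to one we have, for all $\theta$,
\[
\nabla Z(\theta)-\nabla Z(\theta^*)
=W(\theta)-\E[\Delta_\theta\mathbf 1_{\|X\|>T}].
\]
By~\eqref{eq:b3}, the last term is $o(1)\delta$ uniformly in $\theta$, so it
suffices to bound $W$.

Bernstein's inequality states that the mean of $n$ independent centered variables,
bounded by $L$ and with variance at most $\sigma^2$, exceeds $t$ in absolute value
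with probability at most $2\exp\{-nt^2/(2\sigma^2+2Lt/3)\}$. Fix $\eta>0$ and apply
this to each coordinate of $W(\theta)$, with $L\lesssim T^2h^{-3}\delta$
by~\eqref{eq:b1} and $\sigma^2\lesssim h^{-5}\delta^2$ by~\eqref{eq:b2}. For some
$c_\eta>0$ we obtain
\[
\Pr[\|W(\theta)\|>\eta\delta]
\le2d\exp\Bigl(-\frac{c_\eta n}{h^{-5}+T^2h^{-3}}\Bigr).
\]
Both $nh^5$ and $nh^3/T^2=(nh^5)^{3/5}n^{2/5-2/(5+\xi)}$ grow faster than $\log n$,
so this bound decays faster than any power of $n$. With probability tending to one,
then, $\|W(\theta)\|\le\eta\delta$ at all points of an $n^{-2}$-net of $S$ of size
$O(n^{2d})$. By~\eqref{eq:b1}, $W$ has Lipschitz constant
$\lesssim T^2h^{-3}=o(n)$. On the same event, for large $n$ and all $\theta\in S$,
\[
\|W(\theta)\|\le\eta(\delta+n^{-2})+n^{-1}\le\eta(\delta+r).
\]
This proves~\eqref{eq:incr}.

\emph{Step 4: conclusion.} By~\eqref{eq:score} and~\eqref{eq:incr},
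$\sup_S\|\nabla Z\|=o_p(1)$. As $S$ is convex and bounded,
$Z(\hat\theta_n)-Z(\tilde\theta)=o_p(1)$, and hence
\[
0\le O_n(\hat\theta_n)-O_n(\tilde\theta)
=M_0(\hat\theta_n)-M_0(\tilde\theta)+o_p(1).
\]
Since $\tilde\theta$ is the unique maximizer of the continuous function $M_0$ on
the compact set $\Theta$, we get $\hat\theta_n\to\tilde\theta$ in probability. Thus
$\nabla O_n(\hat\theta_n)=0$ with probability tending to one,
and~\eqref{eq:lin} and~\eqref{eq:incr} give
\[
0=A(\hat\theta_n-\theta^*)+\nabla Z(\theta^*)
+o_p(\|\hat\theta_n-\theta^*\|+r).
\]
Since $A$ is invertible and $\nabla Z(\theta^*)=O_p(r)$, it follows first that
$\hat\theta_n-\theta^*=O_p(r)$, and then that
$\hat\theta_n-\theta^*=-A^{-1}\nabla Z(\theta^*)+o_p(r)$.
Now~\eqref{eq:score} yields~\eqref{eq:clt}.\hfill$\Box$

\subsection*{B. Proof of Theorem~\ref{th:opt}}
Let $w(u)=(u^3-u)\mathbf 1_{|u|\le1}$. Every non-negative kernel $K$ satisfies
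\begin{equation}\label{eq:key}
\begin{split}
1-3U(K)&=\int(1-3u^2)K\le\int_{-1}^1(1-3u^2)K\\
&=\int wK'\le\|w\|_2\sqrt{V(K)}.
\end{split}
\end{equation}
The first inequality discards a non-positive part of the integrand. The next step
is integration by parts on $[-1,1]$, where $w(\pm1)=0$. The last is the
Cauchy--Schwarz inequality. For $K=B$ both inequalities are equalities, because $B$
vanishes outside $[-1,1]$ and $B'=\frac{15}{4}w$.

Since $U(K_s)=s^2U(K)$ and $V(K_s)=s^{-3}V(K)$, rescaling does not change $J$, and
we may assume $U(K)=U(B)$. The left end of~\eqref{eq:key} then equals
$\|w\|_2\sqrt{V(B)}$. Hence $V(B)\le V(K)$, that is, $J(B)\le J(K)$.

If $J(K)=J(B)$, the Cauchy--Schwarz step is an equality, so $K'=\lambda B'$ almost
everywhere on $\R$ for some $\lambda$. Then $K-\lambda B$ is an integrable
constant, hence zero, and $\int K=\int B$ gives $\lambda=1$. Undoing the rescaling
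shows that the minimizers are exactly the kernels $B_s$.\hfill$\Box$

\end{document}
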